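# Exact Decoupling of Global Features Near a Reference Manifold: A Threshold at Three Features, and the Case of Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features are decoupled when their gradients are mutually orthogonal. We ask how many features can be replaced by smooth, exactly decoupled ones near a joint level set (the *reference manifold*) without changing that set. For three real-analytic features with independent gradients this is always possible, with no integrability condition and no ordering. The number three is sharp. For $M\ge4$ features of $N>M(M+1)$ samples, generic shift-invariant polynomial features of high degree admit no such decoupling near any regular point, whatever the reference values. For marginal moments, we decouple the first five, one order beyond the orthokurtosis. We also prove that eight or more cannot be decoupled along their whole reference manifold by symmetric statistics that depend smoothly on the sample values and their weights. Orders six and seven remain open.

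## 1 Introduction

A signal is often described by a few global features, and a class of signals by fixing their values, as in parametric texture models [2]. Such descriptions are easier to interpret and manipulate when moving along the gradient of one feature leaves the others unchanged.

Marginal moments illustrate the difficulty. Mean, variance and skewness have mutually orthogonal gradients, but skewness and kurtosis do not. Martínez-Enríquez, González and Portilla [1] addressed this with *Nested Normalization*, which modifies the features one at a time and preserves their reference manifold. Under conditions on critical points it decouples any two features, and each further exact step relies on a Frobenius condition. For moments it produces the *orthokurtosis*, after which it is only approximate. Decoupling without a hierarchy is left open in [1]. It was therefore unclear whether the obstacle lies in the method or in the problem.

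Here we let all the features change at once and keep only the final reference manifold. We obtain three results.

- Three real-analytic features with independent gradients can always be decoupled in a neighborhood of that manifold (Theorem 3.1).
- If $M\ge4$ and $N>M(M+1)$, generic shift-invariant polynomial features of high degree cannot be smoothly decoupled in this sense, even locally (Theorem 4.1).
- Among smooth symmetric statistics of weighted samples, five moments can be decoupled along the whole reference manifold, and eight or more cannot (Theorem 5.1).

The closest earlier work concerns orthogonal coordinates, that is, $M=N$ [3]. They exist locally on every Riemannian 3-manifold [4], and Theorem 3.1 adapts the classical Cauchy–Kovalevskaya proof of the analytic case, reviewed in [5]. In higher dimension, curvature can prevent their existence [6]. That obstruction is unavailable here, since signal space is flat and only one level set is prescribed. Theorem 4.1 uses instead the linearized orthogonality equations, which for $M=N$ also appear in nonlinear ICA [7]. We study them with two known tools: nilpotent approximation of vector fields [8] and Gabber's theorem on characteristic varieties [9].

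Section 2 states the problem and derives its structure equations. Sections 3 and 4 prove the two sides of the threshold. Section 5 treats marginal moments, and Section 6 concludes. Some technical steps are collected in the appendices.

## 2 Decoupling Along a Reference Manifold

### 2.1 Preliminary concepts

A *feature* is a smooth ($C^\infty$) real function on an open subset of $\mathbb R^N$. Given features $f=(f_1,\dots,f_M)$ and reference values $v\in\mathbb R^M$, the *reference manifold* is

$$\mathcal R=\{x: f(x)=v,\ \nabla f_1(x),\dots,\nabla f_M(x)\text{ are independent}\}.$$

Its dimension is $n=N-M$.

**Definition 2.1.** A *decoupling* of $f$ along an open part $\mathcal R'$ of $\mathcal R$ is a set of features $g=(g_1,\dots,g_M)$, defined on a neighborhood $U$ of $\mathcal R'$ in $\mathbb R^N$, such that $g=0$ on $\mathcal R'$ and

$$\nabla g_i\ne0,\qquad \langle\nabla g_i,\nabla g_j\rangle=0\quad(i\ne j)\qquad\text{throughout }U.$$

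We say that $f$ *can be decoupled at $x$* if, for $v=f(x)$, a decoupling exists along some $\mathcal R'$ containing $x$.

Near $\mathcal R'$, the conditions $g=0$ and $f=v$ select the same signals. Any smooth, exactly decoupled output of Nested Normalization with nonzero gradients satisfies the definition, after subtracting $v$.

### 2.2 Structure equations

Let $g$ be a decoupling and $e_i=\nabla g_i/|\nabla g_i|$. A vector is *vertical* if it is orthogonal to every $e_i$, and $\Pi$ is the projection onto vertical vectors. Write $D_V$ for the derivative along $V$, and $D_j=D_{e_j}$. For vertical $T$, set

$$\omega_{ij}(T)=\langle D_Te_i,e_j\rangle=\langle a_{ij},T\rangle,\qquad S_iT=\Pi D_Te_i,\qquad \gamma_{ij}=\langle D_je_i,e_j\rangle .$$

The vectors $a_{ij}=-a_{ji}$ are vertical. The symmetric operators $S_i$ are the shape operators of the level sets.

**Proposition 2.2.** *For distinct indices $i,j,k,l$,*

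$$\operatorname{Hess}g_i(e_j,e_k)=0,\qquad D_je_i=\gamma_{ij}e_j+a_{ij},\tag{1}$$

$$\langle a_{ij},a_{kl}\rangle=\langle a_{ik},a_{lj}\rangle=\langle a_{il},a_{jk}\rangle,\tag{2}$$

$$\Pi D_ka_{ij}=(S_i-\gamma_{ik})a_{jk}-(S_j-\gamma_{jk})a_{ik}-S_ka_{ij}.\tag{3}$$

*On each level set,*

$$d\omega_{ij}+\sum_m\omega_{im}\wedge\omega_{jm}=\langle[S_i,S_j]\,\cdot\,,\cdot\,\rangle.\tag{4}$$

Identity (1) goes back to Dupin, and (4) is the Ricci equation. Identities (2) and (3) are analogous to O'Neill's equations for submersions [10].

*Proof.* Differentiating the orthogonality relation gives

$$\operatorname{Hess}g_i\,\nabla g_j+\operatorname{Hess}g_j\,\nabla g_i=0.\tag{5}$$

The three numbers $\operatorname{Hess}g_i(\nabla g_j,\nabla g_k)$ obtained by permuting the indices are thus pairwise opposite, so they vanish. The derivative of $e_i$ is symmetric on $e_i^\perp$, and (1) follows. In particular,

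$$[e_k,e_j]=\gamma_{jk}e_k-\gamma_{kj}e_j+2a_{jk}.\tag{6}$$

Now expand $D_kD_je_i-D_jD_ke_i=D_{[e_k,e_j]}e_i$. Its $e_l$ component is

$$\langle a_{ij},a_{kl}\rangle+\langle a_{ik},a_{lj}\rangle=2\langle a_{il},a_{jk}\rangle,$$

and cycling $j,k,l$ gives (2). Its vertical component is

$$\Pi D_ka_{ij}+\Pi D_ja_{ki}=(2S_i-\gamma_{ij}-\gamma_{ik})a_{jk}-\gamma_{jk}a_{ki}-\gamma_{kj}a_{ij}.$$

Adding this identity for $(i,j,k)$ and $(j,k,i)$, and subtracting it for $(k,i,j)$, gives (3). Finally, (4) follows by splitting each vector in

$$d\omega_{ij}(T,T')=\langle D_{T'}e_i,D_Te_j\rangle-\langle D_Te_i,D_{T'}e_j\rangle$$

into its vertical and normal parts. ∎

## 3 Three Features

**Theorem 3.1.** *Any three real-analytic features admit a real-analytic decoupling along their whole reference manifold. Its germ along $\mathcal R$ can be chosen invariant under every similarity of $\mathbb R^N$ that preserves the features.*

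*Proof.* Let $G(x)$ be the Gram matrix of the gradients, and put

$$h=(G/\operatorname{tr}G)^{-1/2}(f-v),\qquad t=h_1+h_2+h_3 .$$

On $\mathcal R$ we have $\langle\nabla h_i,\nabla h_j\rangle=\delta_{ij}\operatorname{tr}G$. Near a point $p\in\mathcal R$, take $t$ as one of the coordinates. We seek $g=h+u$ with $u=0$ on $\{t=0\}$ and

$$\langle\nabla h_i+\nabla u_i,\ \nabla h_j+\nabla u_j\rangle=0\qquad(i<j).$$

These three equations hold at $p$ when $du=0$. Their linearization there in the unknowns $b_i=\partial_tu_i$ is $b\mapsto(\operatorname{tr}G)(b_i+b_j)_{i<j}$, which is invertible. We can therefore solve analytically for $\partial_tu$. The Cauchy–Kovalevskaya theorem gives a unique analytic germ $u$ with $du(p)=0$.

By uniqueness in the implicit function theorem, $du$ also vanishes at nearby points of $\mathcal R$. The germs are thus compatible, and they define $g$ on a neighborhood of $\mathcal R$. A similarity preserving $f$ preserves $h$ and the equations, so by uniqueness it preserves the germ of $g$. ∎

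The construction has no hierarchy: permuting the $f_i$ permutes the $g_i$. It applies, for instance, to any three moments at the output of a filter bank.

## 4 Four or More Features

Some large sets of features are decoupled, such as the quadratic forms of anticommuting symmetric involutions. We now show that they are exceptional.

Let $j^kf(x)$ be the list of derivatives of $f$ of orders $1,\dots,k$ at $x$. Let $\mathcal J^k$ be the space of such lists with independent gradients. We use the standard dimension theory of semialgebraic sets [11].

**Theorem 4.1.** *Let $M\ge4$ and $N>M(M+1)$.*

*(a) There are an integer $k$ and a closed semialgebraic set $Z\subset\mathcal J^k$, of codimension greater than $M$, such that $j^kf(x)\in Z$ whenever $f$ can be decoupled at $x$.*

*(b) Let $\Gamma$ be a group of permutations acting freely on the sample indices, for example the trivial group or the circular shifts of a signal or image. Let $d\ge N(k+1)$. Outside a proper algebraic subset of the $M$-tuples of $\Gamma$-invariant polynomials of degree at most $d$, the features cannot be decoupled at any point.*

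We first show that a generic reference manifold forces the brackets of the decoupled gradients to be independent. We then show that such decouplings are too few to produce all reference manifolds.

### 4.1 The brackets are independent

Call a point of $\mathcal R$ *twisted* if every nontrivial combination $\sum_{i<j}\lambda_{ij}[S_i,S_j]$ has rank greater than $M(M-1)$. This is an open condition on $j^2f$, independent of the normal frame. Appendix A shows that the untwisted jets have codimension greater than $M$.

**Proposition 4.2.** *For any decoupling, the vectors $\nabla g_i$ and $[\nabla g_i,\nabla g_j]$, $i<j$, are linearly independent on a dense subset of the twisted points of $\mathcal R'$.*

*Proof.* By (6), it suffices to show that the forms $\omega_{ij}$, $i<j$, are independent. Otherwise, on some open set of twisted points, $\sum\lambda_{ij}\omega_{ij}=0$ with $\lambda$ smooth and nowhere zero.

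Take the exterior derivative and use (4). The skew form associated with $\sum\lambda_{ij}[S_i,S_j]$ then vanishes on the common kernel of the $\omega_{ij}$. That kernel has codimension at most $\binom M2$, so the form has rank at most $M(M-1)$, a contradiction. ∎

### 4.2 A model for the linearized equations

With $X_i=\nabla g_i$, an infinitesimal deformation $u$ of a decoupling satisfies

$$X_iu_j+X_ju_i=0\qquad(i\ne j).\tag{7}$$

Let $\mathfrak n$ be the complex Lie algebra with a basis made of $X_1,\dots,X_M$ and $n$ central elements, among them all the $c_{ij}=[X_i,X_j]$, $i<j$. Let $\mathcal M$ be the module over its enveloping algebra with generators $u_1,\dots,u_M$ and relations (7). Let $\mathcal M_r$ be the span of the elements obtained by applying at most $r$ members of $\mathfrak n$ to a generator.

**Proposition 4.3.** *If $M\ge4$, then $\dim\mathcal M_r=O(r^{n-1})$.*

*Proof.* The growth exponent is the dimension of the characteristic variety, which is the support in $\mathfrak n^*$ of the associated graded module. At each of its points, the principal symbols of all relations have a common nonzero kernel vector $\eta\in\mathbb C^M$. By Gabber's theorem [9], the ideal of each irreducible component of this variety is closed under the Poisson bracket. Writing $\xi_i$ for the symbol of $X_i$, we have $\{\xi_i,\xi_j\}=c_{ij}$. We must show that each component has codimension at least $M+1$.

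We first derive one more relation. Put $Y=X_1X_2+X_2X_1$ and $L_m=c_{2m}X_1+c_{1m}X_2$ for $m=3,4$. Then $[Y,X_m]=2L_m$, and (7) gives

$$Yu_m=-X_1X_mu_2-X_2X_mu_1=-(c_{2m}u_1+c_{1m}u_2).$$

Hence $X_3Yu_4=L_4u_3$ and $X_4Yu_3=L_3u_4$. Applying $Y$ to $X_3u_4+X_4u_3=0$ yields $3(L_4u_3+L_3u_4)=0$. Applying $Y$ once more yields

$$L_4(c_{23}u_1+c_{13}u_2)+L_3(c_{24}u_1+c_{14}u_2)=[Y,L_4]u_3+[Y,L_3]u_4.\tag{8}$$

All the operators in (8) have order three.

The symbol of (7) is $\xi_i\eta_j+\xi_j\eta_i=0$, which forces $\eta=0$ if three of the $\xi_i$ are nonzero. So at most two of the $\xi_i$ are not identically zero on a given component.

If at most one is, the other $M-1$ vanish on the component, and so do their brackets. The codimension is then at least $M-1+\binom{M-1}2\ge M+2$.

Otherwise we may suppose that $\xi_1\xi_2\not\equiv0$, and that $\xi_3,\dots,\xi_M$ and $c_{34}$ vanish. At a general point, $\eta$ is proportional to $(\xi_1,-\xi_2,0,\dots,0)$. The symbol of (8) then shows that

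$$\Delta=c_{23}c_{24}\xi_1^2-c_{13}c_{14}\xi_2^2$$

vanishes on the component. So does

$$\{\xi_3,\Delta\}=-2c_{13}c_{23}(c_{24}\xi_1-c_{14}\xi_2).$$

These two polynomials are coprime and involve none of $\xi_3,\dots,\xi_M,c_{34}$. The codimension is at least $(M-2)+1+2=M+1$. ∎

### 4.3 Counting decouplings

Let $\mathcal E_r$ be the semialgebraic set of polynomial maps $g:\mathbb R^N\to\mathbb R^M$ of degree at most $r$ such that:

- $g(0)=0$;
- $\langle\nabla g_i,\nabla g_j\rangle=O(|x|^r)$ for $i\ne j$;
- the gradients and their pairwise brackets are independent at $0$.

**Proposition 4.4.** *If $M\ge4$, the set $\{j^kg(0):g\in\mathcal E_{2k}\}$ has dimension $O(k^{n-1})$.*

*Proof.* Put $r=2k$ and partition $\mathcal E_r$ into finitely many semialgebraic manifolds. A tangent vector $u$ to one of them at $g$ satisfies (7) up to $O(|x|^r)$.

Choose linear coordinates $(t,y)\in\mathbb R^M\times\mathbb R^n$ with $X_i(0)=\partial_{t_i}$. Give $t$ weight one and $y$ weight two. Then $X_i$ is the sum of

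$$\hat X_i=\partial_{t_i}+\sum_jt_j\,b_{ij}\cdot\partial_y\qquad(b_{ij}\in\mathbb R^n)$$

and of terms that do not lower the weighted degree. The bracket $[\hat X_i,\hat X_j]$ is the $y$ part of $[X_i,X_j](0)$. So the $\hat X_i$ and the $y$ derivatives span a real form of $\mathfrak n$, whatever $g$ is.

If the lowest weighted-homogeneous part of $u$ has weight at most $r$, it solves (7) with $\hat X_i$ in place of $X_i$. Each polynomial solution $\hat u$ of that system defines a linear functional $Pu_j\mapsto(P\hat u_j)(0)$ on $\mathcal M$. If $\deg\hat u\le r$, the restriction of this functional to $\mathcal M_r$ determines $\hat u$.

Filtering by lowest weight, the truncations of the tangent vectors to weight at most $r$ therefore span a space of dimension at most $\dim\mathcal M_r$. These truncations determine $j^ku(0)$. Thus $g\mapsto j^kg(0)$ has rank at most $\dim\mathcal M_{2k}$ on each manifold, and Proposition 4.3 applies. ∎

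*Proof of Theorem 4.1.* (a) The $k$-jets of $n$-dimensional submanifolds through the origin form a manifold of dimension $M\binom{n+k}k-M$, which grows like $k^n$. Passing from a map to its level set defines a semialgebraic submersion from $\mathcal J^k$ onto this manifold. By Proposition 4.4, for large $k$ the level sets of the elements of $\mathcal E_{2k}$ give a subset of codimension greater than $M$.

Let $Z$ be the closure of the union of its preimage and the untwisted jets. It has codimension greater than $M$. If $f$ can be decoupled at a twisted point $x$, then by Proposition 4.2, $x$ is a limit of points of $\mathcal R$ at which the Taylor polynomial of $g$ lies in $\mathcal E_{2k}$. Hence $j^kf(x)\in Z$.

(b) If $x$ has trivial stabilizer in $\Gamma$, Hermite interpolation on its orbit, followed by summation over $\Gamma$, realizes every $k$-jet at $x$ by invariant polynomials of degree at most $d$. Among pairs $(f,x)$ with such $x$, the condition $j^kf(x)\in Z$ thus has codimension greater than $M$. For $f$ outside a proper algebraic subset, the points $x$ satisfying it form a set of dimension less than $n$.

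Points with nontrivial stabilizer form a set of dimension at most $N/2<n$. But by (a), a decoupling at one point would give $j^kf\in Z$ on an $n$-dimensional piece of a level set. ∎

## 5 A Study Case: Marginal Moments

### 5.1 Weighted samples

Moments are not generic, so they need their own argument. They depend only on the empirical distribution, and we ask something similar of their replacements.

A *weighted sample* consists of values $x_\alpha$ and weights $w_\alpha\ge0$ with sum one, $\alpha=1,\dots,N$. A *statistic* is a smooth function $g(w,x)$ on a relatively open set of weighted samples such that:

- $g$ is invariant under relabeling the pairs $(w_\alpha,x_\alpha)$;
- $\partial g/\partial x_\alpha=0$ wherever $w_\alpha=0$.

Gradients and inner products are

$$(\nabla g)_\alpha=w_\alpha^{-1}\,\partial g/\partial x_\alpha,\qquad\langle V,V'\rangle=\sum_\alpha w_\alpha V_\alpha V'_\alpha .$$

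The gradient extends smoothly to zero weights. Equal weights recover Section 2, and rational weights describe longer samples with repeated values. Any smooth function of averages $\sum w_\alpha\phi(x_\alpha)$, with each $\phi$ smooth, is a statistic.

Let $f_j=\sum w_\alpha x_\alpha^j$, $j=1,\dots,M$. Now $\mathcal R$ consists of the weighted samples with $f=v$ and at least $M$ distinct values of positive weight. A *decoupling by statistics* is defined as in Definition 2.1, with gradients of nonzero weighted norm.

**Theorem 5.1.** *Suppose that $\mathcal R$ is nonempty.*

*(a) For $M=5$, the moments admit a decoupling along $\mathcal R$ by real-analytic statistics. Two of these are the mean and the variance, minus their reference values.*

*(b) For $M\ge8$ and $N\ge M+2$, the moments admit no decoupling along $\mathcal R$ by statistics.*

### 5.2 One order beyond the orthokurtosis

*Proof of Theorem 5.1(a).* Fix positive weights and apply Theorem 3.1 to the standardized moments of orders 3, 4 and 5. Together with the mean and variance, they are an invertible function of $f_1,\dots,f_5$. Their gradients are therefore independent at samples with at least five distinct values.

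The standardized moments are invariant under the similarities $x\mapsto ax+b\mathbf 1$, $a>0$. So are the three resulting features, whose gradients are thus orthogonal to $\mathbf 1$ and $x$. The gradients of the mean and variance are mutually orthogonal and lie in the span of these two vectors. This gives five decoupled features with the required level set. Invariance under relabeling follows from uniqueness. Appendix B proves analyticity in the weights, including zero weights. ∎

Giving up the hierarchy is necessary here. Suppose that $g_1,\dots,g_m$ preserved the reference manifold $\mathcal R_m$ of the first $m$ moments for each $m=3,4,5$. On $\mathcal R_5$, the vectors $e_4,e_5$ would be the values of the orthonormal polynomials $P_3,P_4$ of the sample. By (1), the second fundamental form of $\mathcal R_3$ would vanish on this pair. But $\operatorname{Hess}f_3(P_3,P_4)=6\langle xP_3,P_4\rangle\ne0$.

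### 5.3 Eight or more moments

We use two elementary lemmas, proved in Appendix C. A set $C$ of indices *covers* a matrix $F$ if $F_{ij}=0$ whenever $i,j\notin C$.

**Lemma 5.2.** *Let $F_{ij}=-F_{ji}$ and $\sigma_{ik}$ be continuous functions, and let $I$ be a set of at least five indices. Assume, for distinct indices, that:*

1. *$F_{ij}F_{kl}=F_{ik}F_{lj}=F_{il}F_{jk}$;*
2. *$\sigma_{ik}F_{jk}=\sigma_{jk}F_{ik}$ on every open set where $F_{ij}\equiv0$;*
3. *$\sigma_{ik}$ never vanishes when $i\in I$.*

*Then at each point a single index $c$ covers $F$. Moreover, either $F=0$ there, or $F_{ic}\ne0$ for all $i\in I\setminus\{c\}$.*

Fix $M\ge2$ distinct nodes $x_a$ with weights $w_a>0$ and Lagrange polynomials $\ell_a$. For polynomials $s,\tilde s$, write $s_a(y)=\ell_a(y)\,(s(y)-s(x_a))$ and define

$$K(s,\tilde s)(y,z)=\sum_a\frac{s_a(y)\tilde s_a(z)-\tilde s_a(y)s_a(z)}{w_a}.$$

**Lemma 5.3.** *Let $\deg s=d>\deg\tilde s=e\ge1$. Then $K(s,\tilde s)\not\equiv0$. If also $e\ge2$ and $d\ge e+2$, then on no open rectangle is $K(s,\tilde s)$ a sum of two products $\phi(y)\psi(z)$.*

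*Proof of Theorem 5.1(b).* Suppose that a decoupling exists. We test it on a sample with $M$ values and two additional values of small weight.

*Step 1: two probes.* Gauss quadrature, applied to any element of $\mathcal R$, gives $M$ distinct nodes $x_a^0$ with positive weights $w_a^0$ and moments $v$. Consider samples with $M$ values $x_a$ near $x_a^0$, of weights $w_a=(1-\epsilon-\delta)w_a^0$, and two *probes* $y,z$, of weights $\epsilon,\delta$. All other weights are zero. The *base points* are those with $x=x^0$ and $\epsilon=\delta=0$. They lie in $\mathcal R$ for all $y,z$.

The objects of Section 2.2 extend smoothly to zero weights, with $a_{ij}$ given by (1) and $\Pi V=V-\sum\langle V,e_i\rangle e_i$. Their identities persist by continuity. Near the base points, the $M\times M$ matrix $\partial g/\partial x$ is invertible. So the vertical space has a basis $T=\partial_y+\epsilon V$, $T'=\partial_z+\delta V'$, where $V,V'$ are smooth combinations of the $\partial_{x_a}$. Hence

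$$\langle T,T\rangle=\epsilon+O(\epsilon^2),\qquad\langle T',T'\rangle=\delta+O(\delta^2),\qquad\langle T,T'\rangle=O(\epsilon\delta).\tag{9}$$

Write $a_{ij}=A_{ij}T+B_{ij}T'$.

On $\mathcal R$, the components of $e_i$ are the values of a polynomial $q_i$ of degree less than $M$. Thus $S_i=\Pi s_i$, where $s_i=q_i'$ acts by componentwise multiplication.

When a probe has zero weight, its position affects only its own component of $e_i$. At the base points, $q_i$ and $\gamma_{ik}$ therefore do not depend on the probes, and $A=F(y)$ for some matrix function $F$. Exchanging the probes gives $B=F(z)$.

At the base points the $q_i$ form a basis, so $I=\{i:\deg q_i\ge2\}$ has at least $M-2\ge6$ elements. Choose a bounded open interval $J$ on whose closure $s_i\ne\gamma_{ik}$ for all $i\in I$ and $k\ne i$. From now on $y,z\in J$, and we stay close to the base points.

*Step 2: few indices cover the brackets.* Work on $\{\delta=0\}$. There $T'=\partial_z$, so $D_kT'=0$ and $S_iT'$ is a multiple of $T'$. By (2) and (9), $A$ satisfies hypothesis 1 of Lemma 5.2. The $y$ component of (3) gives hypothesis 2, with $\sigma_{ik}$ close to $s_i(y)-\gamma_{ik}$. Hence one index covers $A$ at each point.

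Consider an open part of $\{\delta=0\}$ on which a fixed index $c$ covers $A$. For $i,j\ne c$ we have $A_{ij}=O(\delta)$. For indices other than $c$, it follows that

$$\langle a_{ij},a_{kl}\rangle=\delta B_{ij}B_{kl}+O(\delta^2).$$

Together with (2) and the $z$ component of (3), this lets us apply Lemma 5.2 to $B$ with the index $c$ deleted. The union of such open parts is dense. By continuity, two indices cover $B$ at every point of $\{\delta=0\}$. By symmetry, two indices cover $A$ at every point of $\{\epsilon=0\}$.

Shrink $J$ so that the set of nonzero entries of $F$ is constant. After relabeling, one of the following holds on $J$:

- (i) $F=0$;
- (ii) the index 1 covers $F$, and $F_{1k}\ne0$ for all $k\in I\setminus\{1\}$.

*Step 3: restriction to the reference manifold.* Parametrize our part of $\mathcal R$ by $(y,z,\epsilon,\delta)$. For fixed $y,z$, one pair of indices covers $A(y,z,0,\delta)$ along a sequence $\delta\to0$. That pair $C$ covers both $A$ and $\partial_\delta A$ at $\epsilon=\delta=0$. Likewise, a pair $C'$ covers $B$ and $\partial_\epsilon B$ there. These are finitely many closed conditions on $(y,z)$, so we may fix $C,C'$ on an open rectangle.

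In case (i), let $E$ be the complement of $C\cup C'$. Then $|E|\ge4$.

In case (ii), necessarily $C=\{1,c\}$ and $C'=\{1,c'\}$. Suppose $c\ne c'$. For $j\notin\{1,c,c'\}$, choose $k\in I\setminus\{1,c,c',j\}$. By (9), the coefficient of $\epsilon\delta$ in the identity $\langle a_{1k},a_{cj}\rangle=\langle a_{1c},a_{jk}\rangle$ reads

$$F_{1k}(y)\,\partial_\delta A_{cj}=0.$$

So $C'$ also covers $\partial_\delta A$, as it does trivially when $c=c'$. Let $E$ be the complement of $C'$. Then $|E|\ge6$.

In both cases, for $i,j\in E$,

$$A_{ij}=B_{ij}=\partial_\delta A_{ij}=\partial_\epsilon B_{ij}=0\qquad\text{at }\epsilon=\delta=0.\tag{10}$$

*Step 4: the Ricci equation.* For fixed weights, $T$ and $T'$ are the coordinate fields of the reference surface. We evaluate (4) on them and compare coefficients of $\epsilon\delta$, for $i,j\in E$.

By (9) and (10), that coefficient vanishes in $\omega_{ij}(T)$ and $\omega_{ij}(T')$ throughout the rectangle. It therefore vanishes in $d\omega_{ij}(T,T')$.

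For the right side, put $P=\mathrm{Id}-\Pi$. Since multiplication operators commute,

$$\langle[S_i,S_j]T,T'\rangle=\langle Ps_iT,Ps_jT'\rangle-\langle Ps_jT,Ps_iT'\rangle.$$

Differentiating the moment constraints gives $T=\partial_y-\epsilon\sum_aw_a^{-1}\ell_a(y)\partial_{x_a}$, and hence

$$\langle s_iT,\ell_a\rangle=\epsilon\,\ell_a(y)\,(s_i(y)-s_i(x_a)).$$

At the base points, the vectors $\ell_a/\sqrt{w_a}$ form an orthonormal basis of the normal space. So the coefficient on the right of (4) is $K(s_i,s_j)$, and we obtain

$$K(s_i,s_j)(y,z)=F_{i1}(y)F_{j1}(z)-F_{j1}(y)F_{i1}(z)\qquad(i,j\in E).\tag{11}$$

The span $W$ of the $s_i$, $i\in E$, has dimension at least $|E|-2$ modulo constants.

In case (i), $W$ contains polynomials of two different positive degrees, while $K$ vanishes on $W\times W$. This contradicts Lemma 5.3.

In case (ii), $W$ contains polynomials of degrees $1\le d_1<d_2<d_3<d_4$. By (11) and bilinearity, $K(s,\tilde s)$ is a sum of two products for all $s,\tilde s\in W$. Taking degrees $d_4$ and $d_2$ again contradicts Lemma 5.3. ∎

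The obstruction uses samples concentrated on $M$ values, and smoothness in the weights. It does not exclude a decoupling that is defined only near other samples, or only for equal weights and one sample size.

### 5.4 A summary of scenarios

| Features | Exact decoupling near $\mathcal R$ |
|---|---|
| Any three real-analytic features | Exists |
| $M\ge4$ generic shift-invariant polynomials of high degree, $N>M(M+1)$ | None, even locally |
| First five moments, keeping all nested reference manifolds | None, even locally |
| First five moments, keeping the final reference manifold | Exists, by statistics |
| First six or seven moments | Open |
| First $M\ge8$ moments, $N\ge M+2$ | None by statistics along all of $\mathcal R$ |

## 6 Conclusions and Future Work

When only the final reference manifold is preserved, the Frobenius condition no longer marks the limit of exact decoupling. Any three analytic features can be decoupled near that manifold, and so can five moments. For four or more generic features of long signals, the obstacle belongs to the problem, and no choice of algorithm removes it. In the setting of Theorem 5.1(b), the same is true of the moments up to order ten used in the experiments of [1].

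Three questions remain. The first is to settle moment orders six and seven. The second is to estimate the neighborhood in Theorem 3.1 and compute its solution stably. The third is to identify the exceptional filter banks for which many subband energies can be decoupled.

## Appendix A: Untwisted Jets

For fixed first derivatives of $f$, the tuple $(S_1,\dots,S_M)$ of symmetric $n\times n$ matrices is a surjective linear function of the second derivatives. It suffices to count dimensions among these tuples.

The preimage under $(S_1,S_2)\mapsto[S_1,S_2]$ of a semialgebraic set of skew matrices of codimension $c$ has codimension at least $c$. Indeed, the matrices $S_1$ with eigenvalue multiplicities $m_\nu$ have codimension

$$\sum_\nu\Big(\tbinom{m_\nu+1}2-1\Big)\ \ge\ \kappa:=\sum_\nu\tbinom{m_\nu}2 .$$

For each such $S_1$, the image of the linear map $S_2\mapsto[S_1,S_2]$ has codimension $\kappa$. So the admissible $S_2$ have codimension at least $c-\kappa$.

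Fix $\lambda\ne0$. A linear change of normal basis turns $\sum\lambda_{ij}[S_i,S_j]$ into $[S_1,S_2]$ plus terms involving only $S_3,\dots,S_M$. Skew matrices of rank at most $\rho=M(M-1)$ have codimension $\binom{n-\rho}2$, and $N>M(M+1)$ gives $n-\rho\ge M+1$. Letting $\lambda$ vary projectively, the untwisted tuples have codimension at least

$$\tbinom{M+1}2-\Big(\tbinom M2-1\Big)=M+1 .$$

## Appendix B: Analyticity at Zero Weights

In Section 5.2, the functions $h_i$ and $t$ of Theorem 3.1 are analytic functions of finitely many weighted moments. Their weighted gradients are thus analytic in $(w,x)$ near any point of $\mathcal R$. The implicit function theorem gives analytic $b_i$ on $\{t=0\}$, vanishing on $\mathcal R$, such that the vectors $V_i=\nabla h_i+b_i\nabla t$ are pairwise orthogonal.

Use these vectors as Cauchy data for the system

$$D_{V_i}V_j+D_{V_j}V_i=0\qquad(1\le i<j\le3),$$

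which does not contain the weights. Normal derivatives enter through $(D_{V_i}t)\,\partial_tV_j+(D_{V_j}t)\,\partial_tV_i$. This expression is invertible, since each $D_{V_i}t\ne0$. The Cauchy–Kovalevskaya theorem gives a solution analytic in $(w,x)$ on a product neighborhood.

For positive weights, the gradients $\nabla g_i$ solve the same Cauchy problem, by (5). Hence the $V_i$ are pairwise orthogonal and the forms $\sum_\alpha w_\alpha V_{i\alpha}\,dx_\alpha$ are closed. Both properties hold on the whole neighborhood by analytic continuation. The primitives equal to $h_i$ on $\{t=0\}$ are analytic extensions of the $g_i$, and they satisfy $\partial g_i/\partial x_\alpha=w_\alpha V_{i\alpha}$.

## Appendix C: Proofs of the Two Lemmas

*Proof of Lemma 5.2.* Join $i$ and $j$ by an edge when $F_{ij}\ne0$. This graph is locally constant on a dense open set, where we work first. Suppose that it has an edge. By hypotheses 2 and 3, no vertex of $I$ is isolated.

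The graph contains no complete graph on five vertices. On the vertices $1,\dots,5$, hypothesis 1 would make the three nonzero ratios $F_{1k}/F_{2k}$, $k=3,4,5$, pairwise opposite.

By hypothesis 1, two disjoint edges span a complete graph on four vertices. An edge at a fifth vertex would then, by the same rule, produce a complete graph on five. So any two edges meet. Since at least five vertices are not isolated, all edges share one vertex $c$.

We have shown that, on a dense set, there is an index $c$ with

$$F_{ij}=0,\qquad\sigma_{ic}F_{jc}=\sigma_{jc}F_{ic}\qquad(i,j\ne c).$$

This is a finite union of closed conditions, so it holds everywhere. If $F_{ic}=0$ for some $i\in I\setminus\{c\}$, it gives $F=0$. ∎

*Proof of Lemma 5.3.* Take $s$ and $\tilde s$ monic. Put $\pi(y)=\prod_a(y-x_a)$ and $s[y,x]=(s(y)-s(x))/(y-x)$. Then $K(s,\tilde s)=\pi(y)\pi(z)\Lambda(y,z)$, where

$$\Lambda=\sum_a\lambda_a\big(s[y,x_a]\,\tilde s[z,x_a]-\tilde s[y,x_a]\,s[z,x_a]\big),\qquad\lambda_a=\frac1{w_a\pi'(x_a)^2}>0 .$$

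Regard $\Lambda$ as a polynomial in $y$ whose coefficients are polynomials in $z$. The coefficient of $y^{d-1}$ is $\sum\lambda_a\tilde s[z,x_a]$, which has degree exactly $e-1$. This proves the first claim.

Now let $e\ge2$ and $d\ge e+2$. The coefficient of $y^{d-2}$ is $\sum\lambda_a(x_a+b)\tilde s[z,x_a]$ for a constant $b$. With $\bar x=\sum\lambda_ax_a/\sum\lambda_a$, the span of the coefficients therefore contains

$$\sum_a\lambda_a(x_a-\bar x)\,\tilde s[z,x_a].$$

This polynomial has degree exactly $e-2$, with leading coefficient $\sum\lambda_a(x_a-\bar x)^2>0$. Since $\Lambda$ is antisymmetric in $y$ and $z$, some coefficient also has degree $d-1$. The span of the coefficients thus has dimension at least three. For a sum of two products on an open rectangle, it would have dimension at most two. ∎
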